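# Voltage control of DC networks with boost converters: sharp limits of robustness for unknown ZIP-loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaged models of DC networks with RL lines and a buck or boost converter at every bus. The ZIP-loads are unknown, except for a bound $\pi$ on each constant power component. For buck converters, decentralized voltage regulation is known to be possible for every $\pi$. We show that for a lossless boost converter, with source voltage $E$, filter $L_s,C_s$ and reference $V^*$, the answer is governed by $P_0=EV^*\sqrt{C_s/L_s}$.

If $\pi<2P_0$ at every boost node, a closed-form feedback of the local state and output current gives local exponential stability in every network. If $\pi>2P_0$, some three-node network cannot be exponentially stabilized even by a centralized controller that knows the loads. If $\pi<P_0$ and the inputs are unconstrained, a modified feedback regulates the network from every state with positive voltages in which each boost converter stores more energy than $L_s\pi^2/(2E^2)$. In a network of boost converters this region is the largest possible, up to its boundary. If $\pi>P_0$, a load step can force voltage collapse under every input. Both limits are also determined for lossy converters with a prescribed operating range.

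## 1 Introduction

A DC load is commonly modeled as a constant impedance (Z), a constant current (I) and a constant power (P) in parallel. The P component is destabilizing, since it draws more current when the voltage falls. A controller can oppose it by making the converter respond to a falling voltage with additional current. A buck converter can do this as strongly as desired. A boost converter must first disconnect its inductor from the bus in order to charge it, which initially lowers the voltage further. This paper determines how much unknown constant power a network with boost converters can support, and from which states.

### 1.1 Literature review

Passivity-based designs such as [3] require the Z component of each load to dominate the P component. Cucuzzella, Kosaraju and Scherpen [1] removed this requirement for buck converters. They feed back the voltage derivative to place a virtual resistor in parallel with each load, and need only an upper bound on its power. Exponential stability and regions of attraction in that setting are studied in [4,5].

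The extension to boost converters is left open in [1]. The closest result for boost networks is [2]. It is local and again requires a dominant Z component, so it excludes pure P-loads. Decentralized small-signal tests that allow non-passive nodes are given in [6,7]. The latter work also bounds the passivity index attainable by cascaded PI control, and improves it by capacitor current feedback. These works do not determine what arbitrary controllers can achieve.

For a single converter with a P-load, there are sliding-mode designs with linear switching surfaces [8], adaptive energy shaping [9], and state-plane analyses of load steps [10]. Besides the virtual resistor of [1], we use three standard ideas:

- the derivative of the stored energy does not contain the input [11];
- a right-half-plane zero constrains every closed loop [12];
- shifted passivity is preserved under interconnection [13].

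### 1.2 Main contributions

We state the contributions for lossless boost converters. The controllers use the local converter parameters, state and output current, and the bound $\pi$.

1. *Passivity.* For $\pi<2P_0$, a closed-form feedback makes a boost converter shifted passive around all its operating points at once, with enough excess to compensate any P-load below $\pi$.

2. *Robustness up to the limit of stabilizability.* This feedback gives local exponential stability in every network. For $\pi>2P_0$, no controller does. Hence decentralization and ignorance of the loads do not lower the worst-case limit.

3. *Largest region of attraction.* For $\pi<P_0$ and unconstrained inputs, we obtain an invariant region of attraction that is independent of the loads, lines and topology. For boost networks it is maximal up to its boundary, and the bound $P_0$ cannot be raised.

The theorems also cover converters with series resistance and a prescribed operating range. The equality cases of the two limits are not decided.

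### 1.3 Organization of the paper

Section 2 constructs storage functions for one converter, and Section 3 describes the network. Section 4 gives the limitations and the passifying inputs. Section 5 proves closed-loop stability. Sections 6 and 7 contain an example and conclusions.

### 1.4 Notation

Bars denote steady-state values and tildes deviations from them. Variables used as subscripts denote partial derivatives, and $\|y\|_M^2=y^\top My$. Node indices are dropped when a single node is considered.

## 2 Energy-based framework

### 2.1 Preliminaries

The averaged boost converter is

$$L_s\dot I_s=E-R_sI_s-uV,\qquad C_s\dot V=uI_s-J, \tag{1}$$

where $u$ is one minus the duty cycle, $J$ is the output current, $E,L_s,C_s>0$ and $R_s\ge0$. Fix $V^*>0$ and $\pi>0$ with $4R_s\pi<E^2$. With $P_0:=EV^*\sqrt{C_s/L_s}$, define

$$x=\frac{EI_s}{P_0},\quad v=\frac V{V^*},\quad j=\frac{V^*J}{P_0},\quad \nu=\frac{uV^*}{E},\quad p=\frac\pi{P_0},\quad \varrho=\frac{R_sP_0}{E^2}.$$

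Let a prime denote $(C_sV^{*2}/P_0)\,d/dt$. Then (1) becomes

$$x'=1-\varrho x-\nu v,\qquad v'=\nu x-j. \tag{2}$$

Let $r=\sqrt{x^2+v^2}$, so that the stored energy is $C_sV^{*2}r^2/2$. The net input power $f(x):=x-\varrho x^2$ increases for $x<x_m:=1/(2\varrho)$, with $x_m=f(x_m)=\infty$ if $\varrho=0$. Let $r_0\in(0,x_m)$ solve $f(r_0)=p$, and define

$$b:=\frac{f(x)-p}{v},\qquad N(x,v):=f_x(x)v^2+x\,(f(x)-p).$$

Whatever the input, the energy satisfies

$$rr'=f(x)-vj=p+v(b-j). \tag{3}$$

For $b<f(x_m)-p$, let $\bar r(b)$ be the radius of the point $(x,1)$ with $f(x)=p+b$ and $x<x_m$.

**Lemma 1** *(Coordinates).* The map $(x,v)\mapsto(r,b)$ is a diffeomorphism from $\{v>0,\ r>r_0,\ x<x_m\}$ onto $\{r>r_0,\ b<b_m(r)\}$, where

$$b_m(r)=\infty\ \text{ for } r\le x_m,\qquad b_m(r)=\frac{f(x_m)-p}{\sqrt{r^2-x_m^2}}\ \text{ for } r>x_m .$$

Its inverse satisfies $x_b>0$ and $v_r>0$. If $\bar r(b)>r_0$, then $v(r,b)-1$ has the sign of $r-\bar r(b)$.

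*Proof.* We first show that $N>0$ on this set. For $x\le0$ or $x\ge r_0$ we have $x(f-p)\ge0$. For $0<x<r_0$, concavity gives $p-f\le f_x\,(r_0-x)$, so $N\ge f_x\,(r^2-r_0x)>0$.

Along a circle of radius $r$ we have $db/dx=N/v^3>0$, and $b$ runs from $-\infty$ to $b_m(r)$. Along a level curve of $b$ we have $r\,dr=N\,dv/(f_xv)$, so $v_r>0$. Since $b_m$ is nonincreasing, the radii on such a curve form an interval. The last claim follows. ∎

### 2.2 A family of storage functions

Let $A$ be an open interval on which $\bar r$ is defined and exceeds $r_0$. Consider functions $B\in C^1$ and $F\in C^2$ of $(r,a)\in(r_0,\infty)\times A$, with $B<b_m$, and write $\hat v(r,a):=v(r,B(r,a))$. We call the pair $(B,F)$ *admissible* if the following hold.

- **(A1)** $F_r=r/\hat v$, and $F_{aa}\ge\mu(a)>0$ for a continuous $\mu$ whose integral diverges at both ends of $A$.
- **(A2)** $\hat v-1$ has the sign of $r-\bar r(a)$, and $(\hat v-1)(B-a)\le0$. Moreover, $B=a$ near the curve $r=\bar r(a)$.
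- **(A3)** $B\to\infty$ as $r\to r_0$, uniformly on compact subsets of $A$. For each $a$, $\hat v\to\infty$ as $r\to\infty$.

The control task will be to keep the state in the set of Lemma 1 and to enforce

$$b=B(r,a),\qquad (F_a)'=1-v. \tag{4}$$

These relations do not involve the operating point.

**Proposition 1** *(Storage functions).* Let $(B,F)$ be admissible, and let $\bar j$ satisfy $\bar a:=\bar j-p\in A$. Define

$$S(r,a):=\tfrac12r^2-F+(a-\bar a)F_a+\text{const},$$

with the constant chosen so that $S(\bar r(\bar a),\bar a)=0$. Then the following statements hold.

(i) Along solutions of (2) satisfying (4),

$$S'\le-(v-1)(j-\bar j)-p\,\frac{(v-1)^2}{v}. \tag{5}$$

(ii) $S$ is positive definite, and $S\ge r^2/4-c$ for some constant $c$. On each sublevel set of $S$, the variable $a$ stays in a compact subset of $A$.

(iii) A solution satisfying (4) with $v\equiv1$ and $j\equiv\bar j$ rests at the minimum of $S$.

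*Proof.* Part (i). By (A1), (3) and (4),

$$S'=\Big(1-\frac1v\Big)rr'+(a-\bar a)(F_a)'=(v-1)\Big(\frac pv-p+\bar j-j+B-a\Big).$$

Now (A2) gives (5).

Part (ii). Since $S_a=(a-\bar a)F_{aa}$, we have

$$S(r,a)\ge S(r,\bar a)+\int_{\bar a}^a(s-\bar a)\mu(s)\,ds.$$

The integral is positive for $a\ne\bar a$ and diverges at the ends of $A$. Furthermore, $S_r(r,\bar a)=r(1-1/\hat v)$ has the sign of $r-\bar r(\bar a)$, and it exceeds $r/2$ for large $r$.

Part (iii). Where $v=1$, (A2) gives $B=a$ locally, so $F_{ar}=-rv_b$. Then (4) yields $F_{aa}a'=rv_br'$, and

$$0=v'=\big(v_r+rv_b^2/F_{aa}\big)\,r'.$$

Hence $r'=0$, and (3) gives $a=\bar a$. ∎

## 3 DC power network

### 3.1 Model

The network has $n\ge1$ Distributed Generation Units (DGUs) and any number of lines, with incidence matrix $\mathcal B$. Each DGU is a boost converter (1) or a buck converter

$$L_s\dot I_s=u-R_sI_s-V,\qquad C_s\dot V=I_s-J.$$

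The lines and loads are those of [1]:

$$L_t\dot I_t=-R_tI_t-\mathcal B^\top V,\qquad J_i=G_iV_i+I_{li}+\frac{P_i}{V_i}-(\mathcal BI_t)_i. \tag{6}$$

Here $L_t,R_t$ are positive definite diagonal matrices, and $G_i,I_{li},P_i\ge0$ are constants. Setting $V=V^*$ determines $\bar I_t$ and $\bar J$. At a boost node, the desired steady state is $(\bar x,1)$ with $f(\bar x)=\bar j$ and $\bar x<x_m$. Inputs are unconstrained unless stated otherwise (see Remark 4).

### 3.2 Problem formulation

**Objective 1** *(Voltage regulation).* All voltages remain positive, and $V_i(t)\to V_i^*$ for every $i$.

**Assumption 1** *(Available information).* At each node, $P_i<\pi_i$. The node knows $\pi_i$, $V_i^*$ and its own converter parameters, and it measures $I_{si}$, $V_i$ and $J_i$.

By the capacitor equation, $J_i$ carries the same information as the signal $\dot V_i$ used in [1].

**Assumption 2** *(Operating range).* Each boost node knows an interval $K$ containing $\bar x$. Either $R_s=0$ and $K=\mathbb R$ (an *ideal* node), or $K\subset(-x_m,x_m)$ is compact with $r_0$ in its interior (a *rated* node).

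At ideal nodes, Assumption 2 places no restriction on the network. Networks and loads satisfying both assumptions are called admissible.

Let $I_\pi$ be the smallest solution of $EI-R_sI^2=\pi$. For a boost node, define

$$\mathcal D:=\{v>0,\ r>r_0\}=\{V>0,\ L_sI_s^2+C_sV^2>L_sI_\pi^2\}.$$

For a buck node, let $\mathcal D:=\{V>0\}$. The results depend on two conditions on a boost node:

$$N(\bar x,1)>0\quad\text{for all }\bar x\in K, \tag{L}$$

$$1+\bar x^2>r_0^2\quad\text{for all }\bar x\in K. \tag{G}$$

**Remark 1** *(The two limits).* At an ideal node, $N(\bar x,1)=1+\bar x^2-p\bar x$ and $r_0=p$. Hence

$$\text{(L)}\iff\pi<2P_0,\qquad\qquad\text{(G)}\iff\pi<P_0.$$

In general, (G) says that all the possible steady states lie in $\mathcal D$. For $\bar x>0$, (L) reads $p<\bar j+z$, where $z=f_x(\bar x)/\bar x$ is the right-half-plane zero of the converter.

## 4 Passivity properties

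### 4.1 Limitations valid for every input

We say that *collapse is unavoidable* if no input yields a solution with positive voltages for all $t\ge0$.

**Theorem 1** *(Limitations).* The following statements hold for a boost DGU.

(i) Suppose that $N(\bar x,1)<0$ for some $\bar x\in K$. Then there is an admissible network, made of two copies of this DGU and a third DGU, whose desired steady state no controller makes locally exponentially stable.

(ii) Consider any network of boost DGUs and any initial state with $r<r_0$ at some node. Then there is a load with $P<\pi$ at that node for which collapse is unavoidable. If the node has no lines, a P-load slightly below $\pi$ suffices.

(iii) Suppose that $1+\bar x^2<r_0^2$ for some $\bar x\in K$. Then, for the stand-alone DGU at steady state, there is a step between two admissible loads after which collapse is unavoidable.

*Proof.* Part (i). Necessarily $\bar x>0$ and $p>\bar j+z$. Give both copies a pure P-load of per-unit power $\hat P\in(\bar j+z,p)$, and let $\gamma:=\hat P-\bar j-z>0$. Let node 3 be a buck or ideal boost DGU with per-unit reference $v_3^*>1$.

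Join nodes 1 and 2 to node 3 by identical lines, with currents $i_1,i_2$, inductance $\ell_1$ and resistance $R_1=(v_3^*-1)/(\hat P-\bar j)$. Then both copies operate at $\bar x$. Join node 1 to node 2 by a line with current $i_0$ and parameters $\ell_0,R_0$. Taking $\ell_1$ large, we can choose $\ell_0,R_0>0$ such that

$$\gamma=\frac1{R_1+z\ell_1}+\frac2{R_0+z\ell_0}. \tag{7}$$

Let $\tilde X$ be the deviation of the network state, and let $h_k=r_k^2/2$. Since $\tilde h_k=\bar x\tilde x_k+\tilde v_k+O(|\tilde X|^2)$, (3) gives

$$h_k'=z\tilde h_k+\gamma\tilde v_k-\tilde i_k+(-1)^ki_0+O(|\tilde X|^2),\qquad k=1,2.$$

The remainder does not depend on the inputs. The lines satisfy

$$\ell_1(i_1-i_2)'=v_1-v_2-R_1(i_1-i_2),\qquad \ell_0i_0'=v_1-v_2-R_0i_0.$$

By (7), the function

$$\zeta:=h_1-h_2-\frac{\ell_1(i_1-i_2)}{R_1+z\ell_1}-\frac{2\ell_0i_0}{R_0+z\ell_0}$$

therefore obeys $|\zeta'-z\zeta|\le c|\tilde X|^2$ near the steady state.

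If $|\tilde X|\le\varepsilon$ for all times, with $\varepsilon$ small, integration against $e^{-z\tau}$ gives $|\zeta(0)|\le c\varepsilon^2/z$. Now perturb only $i_0(0)$, by $\delta$. Exponential stability would allow $\varepsilon=O(\delta)$, whereas $|\zeta(0)|$ is a positive multiple of $\delta$. This is a contradiction for small $\delta$.

Part (ii). Choose the per-unit load power $\hat P\in(f(r(0)),p)$. As long as $j\ge\hat P/v$, (3) gives

$$rr'\le f(r)-\hat P\le f(r(0))-\hat P<0.$$

Thus $r$ would reach zero before a time $T$ that depends only on $r(0)$ and $\hat P$. This proves the claim for a node without lines.

In a network, the total stored energy $\mathcal H$ satisfies $\dot{\mathcal H}\le\sum_iE_iI_{si}\le c\sqrt{\mathcal H}$. So the line currents are bounded on $[0,T]$, independently of the inputs and loads. A sufficiently large I component then ensures $j\ge\hat P/v$ on $[0,T]$.

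Part (iii). Let $\kappa\in[0,r_0)$ be the element of $K$ closest to zero. The point $(\kappa,1)$ is the steady state for the admissible P-load $f(\kappa)$, and its radius is below $r_0$. Apply part (ii). ∎

### 4.2 Passifying inputs

For an ideal node and a gain $\lambda>0$, define

$$\psi:=x+p\ln v+\lambda b,\qquad q:=\lambda b-p,\qquad \Delta:=v^2+\lambda v+qx,$$

where now $b=(x-p)/v$. The basic feedback is

$$\nu=\frac{v^2+\lambda+q\,j}{v^2+\lambda v+q\,x}. \tag{8}$$

**Theorem 2** *(Passivity).* The following statements hold.

(i) Let the node be ideal, with $p<2$ and $\lambda>p^2/(4-p^2)$. Then the set $\{v>0,\ \Delta>0\}$ contains the whole line $v=1$. On this set, for every $\bar x\in\mathbb R$, the feedback (8) yields (5) with equality for

$$S=\tfrac12(x-\bar x)^2+\tfrac12(v-1)^2+\tfrac\lambda2(b-\bar b)^2+p\,[\,b(v-1)-\bar b\ln v\,], \tag{9}$$

where $\bar b=\bar x-p$. This function has a nondegenerate minimum at $(\bar x,1)$.

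(ii) Let the node be ideal, with $p<r_1<1$ and

$$\lambda>r_1\Big(\frac52+\frac{p}{\sqrt{r_1^2-p^2}}\Big). \tag{10}$$

Then there is an admissible pair with $A=\mathbb R$. It is enforced on all of $\mathcal D$ by a locally Lipschitz static feedback, which coincides with (8) for $r\ge r_1$.

(iii) Let the node be rated and satisfy (G). Then there is a smooth admissible pair with $f(K)-p\subset A$.

*Proof.* Part (i). For $v=1$ we have $\Delta=\lambda x^2-(1+\lambda)px+1+\lambda$. This is positive for all $x$, because $(1+\lambda)p^2<4\lambda$. Since $v\psi_x=v+\lambda$ and $v\psi_v=-q$, the feedback (8) gives

$$v\psi'=v+\lambda+qj-\nu\Delta=v-v^2,$$

that is, $\psi'=1-v$. Direct differentiation of (9) gives

$$dS=(1-1/v)\,r\,dr+(b-\bar b)\,d\psi.$$

Together with (3), this is (5) with equality. The Hessian of $S$ at $(\bar x,1)$ is

$$\begin{bmatrix}1+\lambda&-q\\-q&1+q\bar b\end{bmatrix},$$

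and its determinant is $\Delta>0$.

Part (ii). Let $D:=v+bx$. From $x=p+bv$ and $r^2=x^2+v^2$ we obtain

$$D=\sqrt{r^2(1+b^2)-p^2},\qquad \frac1v=\frac{pb+D}{r^2-p^2},$$

$$v_r=\frac rD,\qquad v_b=-\frac{xv}D,\qquad x_b=\frac{v^2}D.$$

Hence the function $F^0(r,b):=(1+b^2)v+pb\ln v+\lambda b^2/2$ satisfies

$$F^0_r=\frac rv,\qquad F^0_b=\psi-2p,\qquad F^0_{bb}=\lambda+\frac{v^2-px}{D}\ge\lambda-\frac{pr}{\sqrt{r^2-p^2}}. \tag{11}$$

Let $y(r):=r_1/(r-p)$ and $\beta(r):=\max\{y(r)-y(r_1),0\}^2$. Define

$$B:=a+\beta(r),\qquad F:=F^0(r_1,a)+\int_{r_1}^r\frac{s\,ds}{\hat v(s,a)}.$$

For $r\ge r_1$ we have $B=a$ and $F=F^0$. For $r<r_1$ we have $B\ge a$ and $\hat v\le r<1\le\bar r(a)$. With Lemma 1, this proves (A2). Condition (A3) is immediate.

For (A1), it remains to bound the contribution of the radii below $r_1$ to $F_{aa}$. At radius $s\in(p,r_1)$,

$$s\,\partial_b^2(1/v)=(b^2+1-p^2/s^2)^{-3/2}\le(b^2+1/y)^{-3/2}.$$

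Here $y=y(s)\ge1$, $|ds|=r_1y^{-2}dy$ and $b=a+(y-y(r_1))^2$. The contribution is therefore at most

$$r_1\int_{y(r_1)}^\infty\min\{1,|b|^{-3}\}\,dy\le r_1\Big(1+\frac12\int_{\mathbb R}\min\{1,|b|^{-3}\}\,db\Big)=\frac52r_1,$$

where we used $db\ge2\,dy$ for $y\ge y(r_1)+1$. By (10) and (11), $F_{aa}$ is bounded below by a positive constant.

Finally, set $a:=b-\beta(r)$ and $\Psi(x,v):=F_a(r,a)$. Then (4) holds for

$$\nu=\frac{\Psi_x-\Psi_vj+v-1}{v\Psi_x-x\Psi_v}. \tag{12}$$

The denominator equals $F_{aa}D/v>0$. This feedback is locally Lipschitz, and by (11) it equals (8) for $r\ge r_1$.

Part (iii). By (G), we can enlarge $K$ to an open interval $(x_-,x_+)$ with $|x_-|\le x_+<x_m$, on whose closure (G) still holds. Let $a_\pm:=f(x_\pm)-p$ and $A:=(a_-,a_+)$, so that $a_-<0<a_+$. Choose radii such that

$$r_0<r_1<\min_{[a_-,a_+]}\bar r,\qquad \max_{[a_-,a_+]}\bar r<r_2<r_3<\sqrt{1+x_m^2},$$

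with $r_1<x_m$ and $1/(r_1-r_0)>a_+$. Let $\chi(r)\in[0,1]$ be smooth, equal to one on $[r_1,r_2]$, and compactly supported in $(r_0,r_3)$. Define

$$B:=\begin{cases}\chi a+(1-\chi)/(r-r_0),& r\le r_2,\\ \chi a+(1-\chi)\,a_-,& r>r_2.\end{cases}$$

Then $B<b_m$, because $b_m=\infty$ for $r<r_1$, $b_m>a_+$ for $r<r_3$, and $b_m>0$ always.

We check (A2) with Lemma 1.

- On $[r_1,r_2]$ we have $B=a$.
- For $r>r_2$ we have $a_-\le B\le a$ and $r>\bar r(B)$, so $\hat v>1$.
- For $r<r_1$ we have $B\ge a$. If $B\le a_+$, then $r<\bar r(B)$, so $\hat v<1$. If $B>a_+$, the point $(r,B)$ has a larger $x$ than the point $(r,a_+)$, whose $x$ is positive. Hence $\hat v<v(r,a_+)<1$.

Condition (A3) holds because $B=1/(r-r_0)$ near $r_0$ and $B=a_-<0$ for large $r$. Now let

$$F:=\Phi(a)+\int_{r_1}^r\frac{s\,ds}{\hat v(s,a)},\qquad \Phi:=-\lambda\ln[(a-a_-)(a_+-a)].$$

The integrand is smooth up to $a=a_\pm$, and it is independent of $a$ outside the support of $\chi$. So the second $a$-derivative of the integral is bounded. For large $\lambda$, (A1) holds with $\mu=\Phi_{aa}/2$. ∎

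**Remark 2** *(Control law).* In terms of the voltage derivative, (8) reads

$$\nu=\frac{v^2+\lambda-qv'}{v(v+\lambda)}.$$

For $\lambda=0$ this is $u=E/V^*+(L_s\pi/E)\,V^{-2}\dot V$, the direct analogue of the passifying input of [1]. In that case $\Delta=v^2-px$ vanishes at the operating point $\bar x=1/p$. The terms in $\lambda$ remove this singularity from the line $v=1$ for every $p<2$.

## 5 Robust passivity-based control

At buck nodes we use the controller of [1],

$$u=R_sI_s+V^*-L_sK_1(V-V^*)-L_s(\pi V^{-2}+K_2)\dot V,$$

with scalar gains $K_1\ge0$ and $K_2>0$. With $a:=I_s-\pi/V+K_2V$ and $k:=K_1+1/L_s$, the closed loop is

$$\dot a=-k\tilde V,\qquad C_s\dot V=a+\pi/V-K_2V-J. \tag{13}$$

Let $\Sigma:=C_s\tilde V^2/2+\tilde a^2/(2k)$ at buck nodes (compare [4]), and $\Sigma:=C_sV^{*2}S$ at boost nodes. By (13) and (5), respectively,

$$\dot\Sigma\le-\tilde V\tilde J-\frac{\pi\tilde V^2}{VV^*}. \tag{14}$$

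Rated nodes need two further control laws.

*Local law.* Under (L), choose $\epsilon>0$ with $N(x,1)>\epsilon x^2$ on $K$. Let $\sigma(x):=(p-f+\epsilon x)/f_x$, and set

$$\nu=\frac{1-\varrho x-\sigma j+\epsilon(v-1)}{v-\sigma x}. \tag{15}$$

This enforces $x'+\sigma v'=\epsilon(1-v)$.

*Dynamic law.* Under (G), take the pair of Theorem 2(iii), and let $a$ be a controller state with any initial value in $A$. Let $W(r,a)$ be the value of $x/v$ at the point $(r,B(r,a))$, and let $e:=x/v-W(r,a)$. We have

$$(x/v)'=\frac{(1-\varrho x)v+xj-\nu r^2}{v^2},$$

while $r'$ is known from (3) and does not contain $\nu$. So the input can assign $\dot e$ freely. Fix $t_0>0$ and impose

$$\begin{aligned}&a'=0,&&\dot e=-e(0)/t_0,&&\text{for }t<t_0,\\ &F_{aa}a'=1-v-F_{ar}r',&&\dot e=-e,&&\text{for }t\ge t_0.\end{aligned}\tag{16}$$

For $t\ge t_0$ we then have $e=0$, and (4) holds.

**Theorem 3** *(Closed-loop stability).* Consider any admissible network of buck and boost DGUs.

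(i) Let every boost node satisfy (L). Use (8), with $\lambda$ as in Theorem 2(i), at ideal nodes, and (15) at rated nodes. Then the desired steady state is locally exponentially stable.

(ii) Let every boost node satisfy (G). Use (12) at ideal nodes and (16) at rated nodes. Consider any initial line currents and any initial DGU states in $\prod_i\mathcal D_i$. Then the solution exists for all $t\ge0$, its DGU states remain in $\prod_i\mathcal D_i$, and it converges to the desired steady state. In particular, Objective 1 is achieved. If there are no rated nodes, the steady state is also locally exponentially stable.

*Proof.* Part (i). Both boost laws linearize to $\tilde x'+\sigma\tilde v'=-\epsilon\tilde v$ with $\sigma=\sigma(\bar x)$. For (8), this follows from $\psi'=1-v$ with $\epsilon=1/(1+\lambda)$.

Put $\eta:=\tilde x+\sigma\tilde v$. The linearization of (3) is $\bar x\tilde x'+\tilde v'=f_x\tilde x-\bar j\tilde v-\tilde j$. It gives

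$$(1-\sigma\bar x)\,\tilde v'=f_x\eta-p\tilde v-\tilde j,\qquad \eta'=-\epsilon\tilde v,$$

where $1-\sigma\bar x=(N(\bar x,1)-\epsilon\bar x^2)/f_x>0$.

This is a parallel RLC circuit with positive elements and conductance $\pi/V^{*2}$. By (13), a linearized buck node is such a circuit too, with conductance $\pi/V^{*2}+K_2$. The load adds the conductance $G-P/V^{*2}$, so the total at each node is positive.

The energy of the linearized network therefore decreases unless $\tilde V=0$ and $\tilde I_t=0$. If these vanish identically, so do all the virtual inductor currents. Hence the linearization is Hurwitz.

Part (ii). *Step 1: dissipation.* Suppose first that there are no rated nodes, or that the solution has reached $t_0$. Let

$$\mathcal S:=\sum_i\Sigma_i+\tfrac12\|\tilde I_t\|_{L_t}^2.$$

By (6) and (14),

$$\dot{\mathcal S}\le-\|\tilde I_t\|^2_{R_t}-\sum_i\Big(G_i+\frac{\pi_i-P_i}{V_iV_i^*}\Big)\tilde V_i^2\le0. \tag{17}$$

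By Proposition 1(ii), the voltages and line currents are bounded, each $r$ is bounded, and each $a$ stays in a compact subset of its range.

*Step 2: invariance.* At a boost node we thus have $j\le p/v+M$ for some constant $M$. Then (3) gives

$$rr'\ge v(b-M). \tag{18}$$

By (A3), the right side is positive for $r$ near $r_0$. So $r$ stays away from $r_0$, and $(r,a)$ remains in a compact subset of $(r_0,\infty)\times A$.

At a buck node, (13) gives $C_s\dot V\ge(\pi-P)/V-M$, so $V$ stays away from zero. The solution therefore remains in a compact subset of the state space and exists for all times.

*Step 3: convergence.* The closed loop is autonomous and locally Lipschitz. By (17) and LaSalle's principle, the solution approaches an invariant set on which $V=V^*$ and $I_t=\bar I_t$, hence $J=\bar J$. By Proposition 1(iii) and (13), this set is the desired steady state.

*Step 4: the start-up interval.* It remains to show that the solution reaches $t_0$ inside $\prod_i\mathcal D_i$. In $\mathcal S$, replace $\Sigma$ at each rated node by the physical stored energy, and call the result $\mathcal S_0$.

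The derivative of that energy is at most $EI_s+V(\mathcal BI_t)_i$. At the other nodes, (14) gives $\dot\Sigma\le\tilde V(\mathcal B\tilde I_t)_i$, and $V^2\le c(1+\Sigma)$. Hence $\dot{\mathcal S}_0\le c(1+\mathcal S_0)$, so $\mathcal S_0$ is bounded on $[0,t_0]$. Step 2 then applies to the nodes that are not rated, and (18) holds at the rated ones.

At a rated node with $r$ near $r_0$, the point $(r,B)$ satisfies

$$\frac{\hat v}{r-r_0}=f(x)-p\le r-r_0\qquad\text{and}\qquad x>r_0.$$

So $W\ge r_0/(r-r_0)^2$. Since $e$ is bounded, the actual state satisfies $v=O((r-r_0)^2)$ and $x\ge r-v$. Thus $f(x)-p\ge\frac12f_x(r_0)(r-r_0)$, and $b\to\infty$ as $r\to r_0$. By (18), $r$ stays away from $r_0$. Then $x/v=W+e$ is bounded, and the solution reaches $t_0$.

Finally, (12) equals (8) near the line $v=1$, and (10) implies $\lambda>p^2/(4-p^2)$. So the last claim follows from part (i). ∎

**Remark 3** *(Robustness and optimality).* Neither the controllers nor the sets $\mathcal D_i$ depend on the loads or lines. Theorem 3(ii) therefore applies again after any admissible load step or change of topology, whatever its size.

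By Theorem 1(ii), in every network of ideal boost nodes, $\prod_i\mathcal D_i$ is, up to its boundary, the set of all DGU states that can be regulated for every admissible load. For rated nodes, $\mathcal D_i$ is maximal already for the stand-alone DGU.

**Remark 4** *(Duty cycle limits).* Theorem 1 holds a fortiori for $u\in[0,1]$. Theorem 3(i) holds under saturation whenever the steady-state inputs lie strictly within their limits. At an ideal node, this means $E<V^*$.

Theorem 3(ii) needs unconstrained inputs, and so would any statement of its kind, including for buck converters. Indeed, with bounded inputs the currents feeding a capacitor are bounded on $[0,1]$ independently of the loads. A large enough I component then forces collapse from any given state.

For buck and ideal boost nodes, (17) still provides a region of attraction under saturation. Let

$$\mathcal S_i:=\Sigma_i+\tfrac12\sum_kL_{tk}\tilde I_{tk}^2,$$

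where the sum runs over the lines at node $i$. In these local variables, choose a closed ball around the steady state on which $\mathcal S_i$ is positive definite, $V_i>0$, and $u_i$ is defined and within its limits. Let $c_i$ be the minimum of $\mathcal S_i$ on its boundary.

Inside all the balls we have $\mathcal S_i\le\mathcal S$. So a solution starting there with $\mathcal S<\min_ic_i$ never saturates, and it converges. Each level $c_i$ depends only on node $i$, its load and its adjacent lines and references.

## 6 Illustrative example

We evaluate the formulas for the converters of the test facility in [2], where $E=278$ V, $V^*=380$ V, $L_s=1.12$ mH and $C_s=6.8$ mF. These values give $P_0\approx260$ kW.

| Result | Bound on the P component |
|---|---|
| Local stability in [2], with $G=0.04$ S | $5.8$ kW |
| Local stability in [2], without Z component | not covered |
| Theorem 3(i), ideal node, any $G$ | $521$ kW |
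| Theorem 3(ii), ideal node, unconstrained input | $260$ kW |
| Theorem 3(ii), $R_s=10$ mΩ, $0\in K$, unconstrained input | $252$ kW |

For an ideal node with $\pi=30$ kW, the set $\mathcal D$ is the half-plane $V>0$ minus a half-ellipse with semi-axes of about $108$ A and $44$ V. From the interior of that half-ellipse, an admissible load makes collapse of the stand-alone converter unavoidable.

## 7 Conclusions and future works

The robustness to arbitrary ZIP-loads established in [1] does not carry over to lossless boost converters. It is replaced by two sharp limits. Below $2EV^*\sqrt{C_s/L_s}$, decentralized controllers stabilize every network locally. Below half that value, and with unconstrained inputs, they regulate from the largest possible set of states. Above either limit, no controller provides the corresponding guarantee. Conditions (L) and (G) give the limits for lossy converters with a prescribed operating range.

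Open questions include the equality cases, the largest region of attraction under duty cycle limits, and large-signal robustness to errors in the converter parameters.

## References

[1] M. Cucuzzella, K. C. Kosaraju, J. M. A. Scherpen, Voltage control of DC networks: robustness for unknown ZIP-loads, arXiv:1907.09973, 2019.

[2] M. Cucuzzella, R. Lazzari, Y. Kawano, K. C. Kosaraju, J. M. A. Scherpen, Robust passivity-based control of boost converters in DC microgrids, arXiv:1902.10273, 2019.

[3] P. Nahata, R. Soloperto, M. Tucci, A. Martinelli, G. Ferrari-Trecate, A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads, *Automatica*, 2020.

[4] J. Ferguson, M. Cucuzzella, J. M. A. Scherpen, Exponential stability and local ISS for DC networks, *IEEE Control Systems Letters*, 2021.

[5] J. Ferguson, M. Cucuzzella, J. M. A. Scherpen, Increasing the region of attraction in DC microgrids, *Automatica*, 2023.

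[6] K. Laib, J. Watson, Y. Ojo, I. Lestas, Decentralized stability conditions for DC microgrids: beyond passivity approaches, arXiv:2109.02708, 2021.

[7] Z. Sun, S. Jiang, X. Peng, X. He, H. Geng, Passivity-based decentralized stability criterion and active-damping design for DC microgrids, arXiv:2611.30503, 2026.

[8] B. A. Martínez-Treviño, A. El Aroudi, E. Vidal-Idiarte, A. Cid-Pastor, L. Martínez-Salamero, Sliding-mode control of a boost converter under constant power loading conditions, *IET Power Electronics*, 2019.

[9] W. He, R. Ortega, Design and implementation of adaptive energy shaping control for DC–DC converters with constant power loads, *IEEE Transactions on Industrial Informatics*, 2020.

[10] M. Anun, M. Ordonez, I. G. Zurbriggen, G. G. Oggier, Circular switching surface technique: high-performance constant power load stabilization for electric vehicle systems, *IEEE Transactions on Power Electronics*, 2015.

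[11] H. Sira-Ramírez, M. Ilić-Spong, Exact linearization in switched-mode DC-to-DC power converters, *International Journal of Control*, 1989.

[12] J. S. Freudenberg, D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, *IEEE Transactions on Automatic Control*, 1985.

[13] B. Jayawardhana, R. Ortega, E. García-Canseco, F. Castaños, Passivity of nonlinear incremental systems: application to PI stabilization of nonlinear RLC circuits, *Systems & Control Letters*, 2007.
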